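# Density estimation in a heteroscedastic convolution model with known scales and an unknown error law

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $Y_v=X_v+\sigma_vZ_v$, where the scales $\sigma_v$ are known but the common density of the errors $Z_v$ is not. There are no replicates and no sample of pure noise. The target density is bounded, compactly supported and of Sobolev smoothness $s$, and the errors are ordinary smooth of order $\delta>1$. The scales are bounded away from zero, a fixed proportion of them is spread over an interval, and the others are arbitrary. Under these assumptions, for Sobolev balls of large enough radius, we determine the minimax mean integrated squared error up to a constant factor. It is the known-error rate plus an explicit term governed by a logarithmic integral of the scales. A block thresholding estimator attains it without knowing $s$ or $\delta$. The noisiest observations decide the rate. Bounded scales give $(\ln n)^{-2s}$. Scales with a Pareto tail of index $a$ give a polynomial rate, which is the known-error rate if and only if $a\le 2s+2$.

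**Keywords** Density deconvolution · Heteroscedasticity · Unknown error distribution · Logarithmic integral · Block thresholding · Minimax rates.

**Mathematics Subject Classification** 62G07, 62G20.

## 1 Motivations

We observe
$$Y_v=X_v+\sigma_vZ_v,\qquad v\in\{1,\dots,n\}.\tag{1}$$
The $X_v$ have a common density $f$, the $Z_v$ have a common density $g$, and these $2n$ variables are independent. The scales $\sigma_v$ are known and may depend on $n$. Both $f$ and $g$ are unknown, and the aim is to estimate $f$. This is the position of someone who receives a catalogue of measurements with error bars: the precision of each measurement is reported, but the error law is not.

When $g$ is known and ordinary smooth of order $\delta$, the homoscedastic rate for smoothness $s$ is $n^{-2s/(2s+2\delta+1)}$. See Carroll and Hall (1988) and Fan (1991). Delaigle and Meister (2008) extended the theory to known heteroscedastic errors. Our starting point is Chesneau (preprint), whose adaptive wavelet estimator attains $(\ln w_n/w_n)^{2s/(2s+2\delta+1)}$ with $w_n=\sum_v(1+\sigma_v^2)^{-\delta}$. That estimator divides by the Fourier transform of each error density, and it gives almost no weight to observations with a large scale.

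When $g$ is unknown, other information must replace it. Earlier work uses a sample of pure noise (Neumann 1997, Johannes 2009), replicates (Delaigle et al. 2008, Capitao-Miniconi et al. 2024), or dependent coordinates (Gassiat et al. 2022). Another route combines a parametric or symmetric error with special conditions on $f$ (Butucea and Matias 2005, Delaigle and Hall 2016, Nghiem and Potgieter 2017). The closest work is Meister et al. (2010). They showed that heteroscedasticity itself can identify $f$, and they obtained nearly optimal rates in a model with two noise levels.

We ask how much a general sequence of error bars is worth as a substitute for the error law. Under the assumptions of Section 2, we show that the minimax risk is of order
$$n^{-2s/(2s+2\delta+1)}+\sup_{T\ge1}\frac{T^{-2s}}{1+T^{1-2\delta}k_n(T)},$$
where $k_n(T)$ is the smallest $k\ge1$ such that
$$\int_0^\infty\ln_+\frac{\#\{v:\sigma_v>x\}}{k}\,dx\le T.$$
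There is no logarithmic gap between the bounds. The errors need not be symmetric or centered, and the Fourier transform of $f$ may vanish. The formula reverses the usual role of the poor measurements: they calibrate the good ones, and enough of them make knowledge of $g$ unnecessary.

Several classical ideas enter the proofs. The pilot estimator uses a differential form of the cross-relation of Xu et al. (1995). Thresholding by blocks follows Hall et al. (1998), and truncating an estimated denominator follows Neumann (1997). The upper bound rests on the finiteness of the logarithmic integral of a function of exponential type (see Koosis 1988). The lower bound uses convolutions of uniform laws, as in Ingham (1934).

Section 2 states the assumptions and Section 3 describes the expansion of $f$. The estimator is built in Section 4. Section 5 contains the results and Section 6 their proofs.

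## 2 Assumptions

Set $\mathcal F(h)(t)=\int h(x)e^{itx}dx$, $\varphi=\mathcal F(f)$ and $\gamma=\mathcal F(g)$. We assume that
$$\operatorname{supp}f\subset[-1,1],\qquad \sup f\le C_*.\tag{2}$$
Fix $\delta>1$ and $0<c_g<1<C_g$. The class $\mathcal G_\delta$ consists of all densities $g$ such that
$$c_g(1+t^2)^{-\delta/2}\le|\gamma(t)|\le C_g(1+t^2)^{-\delta/2},\qquad t\in\mathbb R.\tag{3}$$
The scales satisfy
$$\sigma_v\ge1,\qquad v\in\{1,\dots,n\}.\tag{4}$$
Any other compact support and positive lower bound reduce to (2) and (4) by rescaling.

Put $\lambda_v=1/\sigma_v$. For the upper bound we fix an interval $J=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+\le1$ and a constant $c_0>0$. We cut $J$ into $\lceil\sqrt n\,\rceil$ cells of equal length and assume that
$$\text{each cell contains }\lambda_v\text{ for at least }c_0\sqrt n\text{ indices }v.\tag{5}$$
Nothing more is required of the other scales. Some variation is necessary: if all scales are equal, a translation can be moved from $X_v$ to $Z_v$.

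*Example:* (5) holds for large $n$ if $\sigma_v=1+v/n$, if $\sigma_v=(\ln(en/v))^a$, or if $\sigma_v=(n/v)^{1/a}$, where $a>0$. By Chernoff's bound, it also holds with probability tending to one for i.i.d. scales whose density is bounded below on some interval.

With $\ln_+=\max(\ln,0)$, define
$$N(x)=\#\{v:\sigma_v>x\},\qquad \mathcal L(k)=\int_0^\infty\ln_+\frac{N(x)}k\,dx,\qquad k_n(T)=\min\{k\in[1,n]:\mathcal L(k)\le T\}.$$
The function $\mathcal L$ is continuous and nonincreasing, and $\mathcal L(n)=0$. Hence $\mathcal L(k_n(T))=T$ whenever $k_n(T)>1$. If $\sigma_{(1)}\ge\dots\ge\sigma_{(n)}$ are the ordered scales and $k$ is an integer, then $\mathcal L(k)=\sum_{l>k}\sigma_{(l)}\ln\frac l{l-1}$, which is comparable to $\sum_{l>k}\sigma_{(l)}/l$. Finally, set
$$\rho_n=n^{-2s/(2s+2\delta+1)},\qquad \Pi_n=\sup_{T\ge1}\frac{T^{-2s}}{1+T^{1-2\delta}k_n(T)}.$$

## 3 Fourier coefficients and Sobolev balls

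For $s>0$, let $H^s(M)$ be the set of densities that satisfy (2) and $\int(1+t^2)^s|\varphi(t)|^2dt\le M^2$. Write $\operatorname{sinc}x=(\sin x)/x$. For integers $m\ge0$, set
$$\beta_m=\int_m^{m+1}\varphi(t)\,dt=\int f(x)\operatorname{sinc}(x/2)\,e^{i(m+1/2)x}dx.$$
The functions $e^{i(m+1/2)x}$, $m\in\mathbb Z$, form an orthogonal basis of $\mathbb L^2([-\pi,\pi])$. Therefore, in $\mathbb L^2([-1,1])$,
$$f(x)=\frac1{\pi\operatorname{sinc}(x/2)}\operatorname{Re}\sum_{m\ge0}\beta_me^{-i(m+1/2)x}.\tag{6}$$
Let $\widehat f$ be obtained on $[-1,1]$ by replacing $\beta_m$ with $\widehat\beta_m$ in (6). Parseval's identity and the Cauchy–Schwarz inequality give, for $f\in H^s(M)$,
$$\int_{-1}^1(\widehat f-f)^2\le\sum_{m\ge0}|\widehat\beta_m-\beta_m|^2,\qquad\sum_{m\ge0}(1+m^2)^s|\beta_m|^2\le M^2.\tag{7}$$

## 4 Block thresholding estimator

The standardized observations $U_v=Y_v/\sigma_v=Z_v+\lambda_vX_v$ satisfy
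$$\mathbb E\,e^{i\tau U_v}=\gamma(\tau)\varphi(\lambda_v\tau).$$
On a block of frequencies, this product is a matrix of rank one. It determines $\varphi$ on the block up to one scalar. To find that scalar we use observations for which $\lambda_v\tau$ is a low frequency, where a pilot estimate of $\varphi$ is available. All choices below are made measurably.

**Splitting the sample.** Let $r=\lfloor c_0\sqrt n/4\rfloor$. In each cell, take the $2r$ indices with the smallest scales, and put $r$ of them in $V_1$ and $r$ in $V_2$. Let $V_3$ contain all other indices in $\{1,\dots,n\}$. The removed indices can be matched with distinct retained ones whose scales are at least as large, so
$$\#\{v\in V_3:\sigma_v>x\}\ge N(x)/2.\tag{8}$$
For $q\in\{1,2\}$ and $\lambda\in J$, let $\widehat\Psi_q(\lambda,\tau)$ be the average of $e^{i\tau U_v}$ over the $r$ indices of $V_q$ in the cell containing $\lambda$.

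**The pilot.** Put $\ell=\ln n$ and $d=\lceil\ell^2\rceil$, and let $\lambda_0$ be the midpoint of $J$. Let $P_0,P_1$ be the polynomials of degree at most $d$ such that
$$\int_JP_0Q=Q(\lambda_0),\qquad\int_JP_1Q=\lambda_0Q'(\lambda_0)$$
for every polynomial $Q$ of degree at most $d$. Set $\widehat A_q(t)=\int_JP_q(\lambda)\widehat\Psi_1(\lambda,t/\lambda_0)\,d\lambda$ for $q\in\{0,1\}$. Among the characteristic functions of probability measures on $[-1,1]$, let $\widetilde\varphi$ minimize the convex criterion
$$\max_{t\in n^{-1}\mathbb Z,\ |t|\le\ell}\big|\widehat A_1(t)\widetilde\varphi(t)-\widehat A_0(t)\,t\,\widetilde\varphi'(t)\big|.\tag{9}$$
A minimizer exists by weak compactness.

**The blocks.** Set $b=(\lambda_+/\lambda_-)^{1/3}$ and
$$T_j=b^j,\qquad B_j=\mathbb N\cap[T_j,T_{j+1}),\qquad\tau_j=T_j/\lambda_-,\qquad I_j=[\tau_j/b,\tau_j].$$
Let $j_0$ be the least $j\ge0$ with $(b-1)T_j\ge1$, and $j_1$ the largest $j$ with $T_j\le n^{1/3}$. If $j\ge j_0$, $m\in B_j$, $t\in[m,m+1]$ and $\tau\in I_j$, then $t/\tau\in J$. Put
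$$K=175,\qquad A=1+\frac1{\lambda_-}\Big(8K+\frac{32\pi b}{b-1}\Big),\qquad k_j=k_n(AT_j).$$
Call $j$ *active* if $j_0\le j\le j_1$ and $k_j>1$. In that case $\mathcal L(k_j)=AT_j$ and $k_j<n$.

**Calibration.** For active $j$, let $x_j=8K\tau_j/\ln(n/k_j)$. For $v\in V_3$ and $\tau\in I_j$, define
$$\omega_v(\tau)=\overline{\widetilde\varphi(\lambda_v\tau)}\;\mathbb 1\big\{\sigma_v>x_j,\ |\widetilde\varphi(\lambda_v\tau)|\ge(k_j/n)^{1/8}\big\},\qquad S_j(\tau)=\sum_{v\in V_3}|\omega_v(\tau)|^2.$$
Choose $\theta\in[0,1)$ to maximize the cardinality of
$$E_j=\{\tau\in(\theta+\mathbb Z)\cap I_j:\ S_j(\tau)\ge k_j/4\}.$$
For $\tau\in E_j$, we estimate $\gamma(\tau)$ by
$$\widehat\gamma_j(\tau)=\frac1{S_j(\tau)}\sum_{v\in V_3}\omega_v(\tau)e^{i\tau U_v}.$$

**Thresholding.** For active $j$, form the matrix
$$\widehat G_j=\Big(\int_m^{m+1}\widehat\Psi_2(t/\tau,\tau)\,dt\Big)_{m\in B_j,\ \tau\in E_j}.$$
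We write $\|\cdot\|$ for Euclidean and operator norms. Let $w$ be a unit vector with $\|\widehat G_jw\|=\|\widehat G_j\|$, and set
$$\widehat\alpha_j=\sum_{\tau\in E_j}w_\tau\widehat\gamma_j(\tau),\qquad\eta_j=\kappa\sqrt{T_j(T_j+\ell)/n}.$$
Here $\kappa$ is the constant of Lemma 4 below, which depends only on $J$, $c_0$ and $C_*$. Define
$$(\widehat\beta_m)_{m\in B_j}=\frac{\widehat G_jw}{\widehat\alpha_j}\;\mathbb 1\big\{\|\widehat G_j\|\ge4\eta_j,\ |\widehat\alpha_j|\ge k_j^{-1/2}\big\}.\tag{10}$$
For $m<T_{j_0}$, set $\widehat\beta_m=\int_m^{m+1}\widetilde\varphi$. All remaining coefficients are estimated by zero. The estimator $\widehat f$ is then given by (6). It does not depend on $s$, $M$, $\delta$, $c_g$ or $C_g$.

## 5 Results

**Theorem 1** *Let $s>0$ and $\delta>1$. In model (1), suppose that the scales satisfy (4) and (5). Then, for $n\ge n_0$,*
$$\sup_{f\in H^s(M)}\ \sup_{g\in\mathcal G_\delta}\ \mathbb E\int_{-1}^1(\widehat f-f)^2\le C(\rho_n+\Pi_n).$$
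*The constants $C$ and $n_0$ depend only on $s,M,C_*,\delta,c_g,C_g,J$ and $c_0$.*

The proof shows that, at frequency $T$, the sample is worth about $k_n(T)$ observations of pure noise. Only one scalar per block has to be calibrated. This is why $k_n(T)$ is multiplied by the energy $T^{1-2\delta}$ of $\gamma$ on a block, rather than by $|\gamma(T)|^2$.

The next theorem shows that both terms are necessary. Let
$$\mathcal R_n=\inf_{\widetilde f}\ \sup_{f\in H^s(M)}\ \sup_{g\in\mathcal G_\delta}\ \mathbb E\int_{-1}^1(\widetilde f-f)^2,$$
where the infimum runs over all estimators.

**Theorem 2** *Let $s>0$ and $\delta>1$, and let $M$ and $C_*$ exceed a constant depending only on $s$. There is $c>0$, depending only on $s,\delta,c_g$ and $C_g$, such that for every $n$ and all scales satisfying (4),*
$$\mathcal R_n\ge c(\rho_n+\Pi_n).$$

Condition (5) is not needed here. The error densities in the proof are symmetric and share the same finite variance, so knowing these features would not remove $\Pi_n$.

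**Corollary 1** *Under the assumptions of Theorems 1 and 2, $\mathcal R_n\asymp\rho_n+\Pi_n$. In particular, with comparisons uniform in $l$ and $n$:*

*(i) If $\sigma_{(l)}\asymp(\ln(en/l))^a$ with $a\ge0$, then $\mathcal R_n\asymp(\ln n)^{-2s(1+a)}$. The case $a=0$ is that of bounded scales.*

*(ii) If $\sigma_{(l)}\asymp(n/l)^{1/a}$ with $a>0$, then*
$$\mathcal R_n\asymp\begin{cases}n^{-2s/(2s+2\delta+1)}&\text{if }a\le2s+2,\\ n^{-2s/(a+2\delta-1)}&\text{if }a>2s+2.\end{cases}$$

*(iii) We have $\mathcal R_n=O(n^{-c})$ for some $c>0$ if and only if there is $c'>0$ such that, for all large $n$, at least $n^{c'}$ scales exceed $n^{c'}$.*

Consider (ii) with $a\le2s+2$, and discard all observations whose scale exceeds a large constant. If $g$ is known, the rate is still $\rho_n$. If $g$ is unknown, the rate deteriorates from $\rho_n$ to $(\ln n)^{-2s}$.

Part (iii) contrasts with Delaigle and Meister (2008, Theorem 3.2). For known normal errors, they show that polynomial rates require polynomially many very *small* variances.

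Theorem 1 does not cover designs that fail (5), such as $\sigma_v^2=v$ or the two-level design of Meister et al. (2010). For those, we only have the lower bound. We do not treat supersmooth errors, and the constants in the estimator are not tuned for practical use.

## 6 Proofs

The letters $c,C$ denote positive constants that depend only on the parameters listed in the theorem being proved.

**Proof of Theorem 1.** Throughout, $n$ is large. We need Cartan's minimum modulus estimate, in the form of Levin (1980, Chapter I, Theorem 11, with $\eta=1/32$).

**Theorem 3 (Levin (1980))** *Let $h$ be holomorphic on $|z|\le2eR$, with $h(0)=1$. On $|z|\le R$, outside discs whose radii have sum at most $R/8$,*
$$|h(z)|\ge\Big(\max_{|\zeta|\le2eR}|h(\zeta)|\Big)^{-7}.$$

*On the pilot.* We begin with a deterministic stability bound.

**Lemma 1** *Let $\varphi,\widetilde\varphi$ be characteristic functions of laws on $[-1,1]$, and $W=\varphi'\widetilde\varphi-\varphi\widetilde\varphi'$. Suppose that $\ell\ge2$, $\varepsilon\ge e^{-\ell}$ and $|tW(t)|\le\varepsilon$ on $[-\ell,\ell]$. Then*
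$$|\widetilde\varphi(t)-\varphi(t)|\le\varepsilon e^{K(1+|t|)},\qquad|t|\le\ell/2.$$

*Proof.* The function $zW(z)$ is entire. On $|z|=\ell$ it is bounded by $2\ell e^{2\ell}\le\varepsilon e^{4\ell}$. In the upper or lower half of the disc $|z|<\ell$, the harmonic measure of the arc at $z$ is
$$\frac2\pi\Big|\arg\frac{\ell+z}{\ell-z}\Big|\le\frac{2|z|}\ell.$$
Since $\ln|zW(z)|$ is subharmonic, $|zW(z)|\le\varepsilon e^{8|z|}$ on that disc. Let $1\le L\le\ell/2$. The maximum principle gives $|W|\le\varepsilon e^{16L}$ on $|z|\le2L$.

Apply Theorem 3 to $\varphi$ with $R=2L$, using $|\varphi(z)|\le e^{|z|}$. The excluded discs have total diameter at most $L/2$. Hence $|\varphi|\ge e^{-77L}$ on some circle $|z|=R'$ with $R'\in[L,2L]$. On the segment $[0,iR']$, positivity gives $\varphi(iy)=\mathbb Ee^{-yX}\ge e^{-2L}$.

Every point of the circle can therefore be joined to $0$ by a path of length at most $9L$ on which $|\varphi|\ge e^{-77L}$. Integrate $(\widetilde\varphi/\varphi)'=-W/\varphi^2$ along this path, starting from $\widetilde\varphi(0)/\varphi(0)=1$. On the circle we obtain
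$$|\widetilde\varphi-\varphi|\le e^{2L}\cdot9L\cdot\varepsilon e^{16L}\cdot e^{154L}\le\varepsilon e^{KL}.$$
The maximum principle extends this to the interior. Take $L=\max(1,|t|)$. □

**Lemma 2** *Let $\varepsilon_n=\ell^{11+\delta}/\sqrt n$. On an event $\Omega_1$ determined by the observations in $V_1$, of probability at least $1-n^{-3}$,*
$$|\widetilde\varphi(t)-\varphi(t)|\le\varepsilon_ne^{K(1+|t|)},\qquad|t|\le\ell/2.$$

*Proof.* The cells have length at most $n^{-1/2}$ and $\varphi$ is 1-Lipschitz. Hence, for $q\in\{1,2\}$,
$$|\mathbb E\widehat\Psi_q(\lambda,\tau)-\gamma(\tau)\varphi(\lambda\tau)|\le|\tau\gamma(\tau)|/\sqrt n\le C_g/\sqrt n.\tag{11}$$
Expansion in Legendre polynomials gives $|P_0|+|P_1|\le Cd^4\le C\ell^8$ on $J$. For $|t|\le\ell$, the function $\lambda\mapsto\varphi(\lambda t/\lambda_0)$ differs on $J$ from its Taylor polynomial of degree $d$ at $\lambda_0$ by at most $\ell^{d+1}/(d+1)!\le1/n$. Thus $|\mathbb E\widehat A_q(t)-A_q(t)|\le C\ell^8/\sqrt n$, where
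$$A_0(t)=\gamma(t/\lambda_0)\varphi(t),\qquad A_1(t)=\gamma(t/\lambda_0)\,t\,\varphi'(t).$$
Each $\widehat A_q(t)$ is a sum of at most $n$ independent terms bounded by $C\ell^8/n$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-3}$ we have $|\widehat A_q-A_q|\le\ell^9/\sqrt n$ on the grid in (9), for both $q$. Call this event $\Omega_1$.

On $\Omega_1$, replacing $\widehat A_q$ by $A_q$ changes the criterion of any candidate by at most $(1+\ell)\ell^9/\sqrt n$. After this replacement the criterion vanishes at $\varphi$. So, on the grid,
$$|\gamma(t/\lambda_0)\,tW(t)|\le2(1+\ell)\ell^9/\sqrt n.$$
On $[-\ell,\ell]$ we have $|\gamma(t/\lambda_0)|\ge c\ell^{-\delta}$, and $tW(t)$ is $2(1+\ell)$-Lipschitz. Hence $|tW(t)|\le\varepsilon_n$ on this interval, and Lemma 1 applies. □

*On the calibrating frequencies.* The next lemma is the source of $\mathcal L$. It holds for every realization of $\widetilde\varphi$.

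**Lemma 3** *For every active $j$, $\#E_j\ge|I_j|/2$.*

*Proof.* Put $u=-\ln|\widetilde\varphi|$, an even nonnegative function on $\mathbb R$. The function $e^{iz}\widetilde\varphi(z)$ is bounded and holomorphic in the upper half-plane, and its value at $iy$ is at least $e^{-2y}$. The Poisson–Jensen inequality gives
$$-2y\le-\frac1\pi\int_{\mathbb R}\frac{y\,u(t)}{t^2+y^2}dt.$$
Divide by $y$ and let $y\downarrow0$. It follows that the measure $\mu(dt)=u(t)t^{-2}dt$ on $(0,\infty)$ has mass at most $\pi$.

Let $u_x(\tau)$ be the average of $u(\lambda_v\tau)$ over $\{v\in V_3:\sigma_v>x\}$, or zero if this set is empty. For every $\sigma>x$,
$$\int_{I_j}u(\tau/\sigma)\,d\tau=\int_{I_j/\sigma}\sigma t^2\mu(dt)\le\tau_j\int_0^{\tau_j/x}t\,\mu(dt).$$
Average over $v$ and integrate over $x$. By Tonelli's theorem,
$$\int_{I_j}\int_0^\infty u_x(\tau)\,dx\,d\tau\le\pi\tau_j^2.$$
By Markov's inequality, on a subset of $I_j$ of measure at least $|I_j|/2$,
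$$\int_0^\infty u_x(\tau)\,dx\le\frac{2\pi b}{b-1}\tau_j.\tag{12}$$

Fix $\tau$ satisfying (12), write $k=k_j$, and suppose that $S_j(\tau)<k/4$. Let $x\ge x_j$ with $N(x)>k$. By (8) and Markov's inequality, at least $N(x)/4$ indices $v\in V_3$ satisfy $\sigma_v>x$ and $|\widetilde\varphi(\lambda_v\tau)|\ge e^{-2u_x(\tau)}$. Either $e^{-2u_x(\tau)}<(k/n)^{1/8}$, or all these indices contribute to $S_j(\tau)$, in which case $N(x)e^{-4u_x(\tau)}<k$. In both cases
$$u_x(\tau)\ge\tfrac1{16}\ln(N(x)/k).$$
Consequently
$$AT_j=\mathcal L(k)\le x_j\ln\frac nk+16\int_0^\infty u_x(\tau)\,dx\le\Big(8K+\frac{32\pi b}{b-1}\Big)\tau_j=(A-1)T_j,$$
a contradiction. Thus $\{\tau\in I_j:S_j(\tau)\ge k/4\}$ has measure at least $|I_j|/2$. This measure is the average of $\#E_j$ over $\theta\in[0,1)$. □

For active $j$, let $\boldsymbol\beta_j=(\beta_m)_{m\in B_j}$, $\boldsymbol\gamma_j=(\gamma(\tau))_{\tau\in E_j}$ and $\Gamma_j=\|\boldsymbol\gamma_j\|$. We use the notation $\boldsymbol\beta_j$ for inactive blocks too. Lemma 3 and (3) give
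$$cT_j^{1-2\delta}\le\Gamma_j^2\le CT_j^{1-2\delta}.\tag{13}$$

*On the matrix.* For every vector $y\in\mathbb C^{E_j}$ and every $v\notin V_1$, conditionally on the observations in $V_1$,
$$\mathbb E\Big|\sum_{\tau\in E_j}y_\tau e^{i\tau U_v}\Big|^2\le C\|y\|^2.\tag{14}$$
Indeed, the left side is at most $\sum_{\tau,\tau'}|y_\tau y_{\tau'}\gamma(\tau-\tau')|$, and $\sum_{l\in\mathbb Z}|\gamma(l)|\le C$. For $v\in V_2$ one may instead take $C=2\pi C_*/\lambda_-$. To see this, condition on $Z_v$ and use Parseval's identity: $U_v$ then has a density bounded by $C_*/\lambda_-$ on an interval of length at most 2.

**Lemma 4** *There is $\kappa=\kappa(J,c_0,C_*)$ such that, for every active $j$, the event*
$$\Omega_{2,j}=\{\|\widehat G_j-\boldsymbol\beta_j\boldsymbol\gamma_j^{\mathsf T}\|\le\eta_j\}$$
*has probability at least $1-n^{-3}$.*

*Proof.* Condition on the observations in $V_1$ and write $T=T_j$. Both dimensions of $\widehat G_j$ are at most $CT$. By (11),
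$$\|\mathbb E\widehat G_j-\boldsymbol\beta_j\boldsymbol\gamma_j^{\mathsf T}\|\le CT^{2-\delta}/\sqrt n.$$
Since $\delta>1$, this is at most $\sqrt{T(T+\ell)/n}$ for all $T\ge1$ once $n$ is large. In the rest of this proof, constants depend only on $J,c_0,C_*$.

For $v\in V_2$, let $J(v)$ be the cell containing $\lambda_v$, and let $a_v(m,\tau)$ be the length of $[m,m+1]\cap\tau J(v)$. Put $h=\tau_j/\sqrt n\le1$. Then
$$\sum_ma_v(m,\tau)\le h,\qquad\sum_\tau a_v(m,\tau)\le Ch,\qquad\sum_{v\in V_2}a_v(m,\tau)=r.$$
The second bound holds because $a_v(m,\tau)\ne0$ forces $\lambda_v\tau\in[m-1,m+2]$.

For unit vectors $x,y$, we have $x^{\mathsf T}\widehat G_jy=\sum_{v\in V_2}\xi_v$ with
$$\xi_v=\frac1r\sum_{m,\tau}x_my_\tau a_v(m,\tau)e^{i\tau U_v}.$$
Schur's test gives $|\xi_v|\le Ch/r\le CT/n$. By (14) and the Cauchy–Schwarz inequality,
$$\sum_v\mathbb E|\xi_v|^2\le\frac{Ch}{r^2}\sum_{v,m,\tau}|x_m|^2|y_\tau|^2a_v(m,\tau)=\frac{Ch}r\le\frac{CT}n.$$
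Bernstein's inequality now yields, for $z>0$,
$$\mathbb P\Big(\Big|\sum_v(\xi_v-\mathbb E\xi_v)\Big|>C\big(\sqrt{zT/n}+zT/n\big)\Big)\le4e^{-z}.$$
The operator norm is at most twice the maximum of the bilinear form over two $1/4$-nets, which can be chosen with at most $e^{CT}$ points (Vershynin 2018, Section 4.4). Take $z=C'(T+\ell)$ with $C'$ large and apply a union bound. Since $T\le n^{1/3}$, we have $zT/n\le1$, and the lemma follows. □

*On the scalar.* Let $\mathbb E_3$ denote expectation given the observations in $V_1\cup V_2$. For active $j$, set
$$\alpha_j=\sum_{\tau\in E_j}w_\tau\gamma(\tau),\qquad D_j=\frac{\alpha_j}{\widehat\alpha_j}\mathbb 1\{|\widehat\alpha_j|\ge k_j^{-1/2}\}.$$

**Lemma 5** *On $\Omega_1\cap\{|\alpha_j|\ge3\Gamma_j/5\}$,*
$$\mathbb E_3|D_j-1|^2\le C\Big(\frac1{1+k_j\Gamma_j^2}+n\varepsilon_n^4\Big).$$

*Proof.* We drop the index $j$. If $k|\alpha|^2\le4$, then $|D-1|\le3$ and $k\Gamma^2\le C$, which proves the claim. Suppose that $k|\alpha|^2>4$. Since $|\alpha|\le\Gamma$, (13) gives $k\ge cT^{2\delta-1}\ge cT$.

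If $\omega_v(\tau)\ne0$, then $\lambda_v\tau\le\ln(n/k)/(8K)$ and $|\widetilde\varphi(\lambda_v\tau)|\ge(k/n)^{1/8}$. Lemma 2 gives
$$\Big|\frac{\varphi(\lambda_v\tau)}{\widetilde\varphi(\lambda_v\tau)}-1\Big|\le\varrho:=e^K\varepsilon_n(n/k)^{1/4}.$$
The quantity $\mathbb E_3\widehat\gamma(\tau)/\gamma(\tau)$ is a weighted average of the ratios $\varphi(\lambda_v\tau)/\widetilde\varphi(\lambda_v\tau)$. Hence $|\mathbb E_3\widehat\alpha-\alpha|\le\varrho\Gamma$.

Next, $\widehat\alpha$ is the sum over $v\in V_3$ of the conditionally independent terms
$$\sum_{\tau\in E}w_\tau\frac{\omega_v(\tau)}{S(\tau)}e^{i\tau U_v}.$$
Each is bounded by $C\sqrt T/k$. By (14), their second moments have sum at most $C\sum_\tau|w_\tau|^2/S(\tau)\le C/k$. The fourth central moment of $\widehat\alpha$ is therefore at most $C(k^{-2}+Tk^{-3})\le Ck^{-2}$. With $\zeta=\widehat\alpha-\alpha$, we obtain
$$\mathbb E_3|\zeta|^2\le C(k^{-1}+\varrho^2\Gamma^2),\qquad\mathbb E_3|\zeta|^4\le C(k^{-2}+\varrho^4\Gamma^4).$$

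If $|\zeta|\le|\alpha|/2$, the indicator in $D$ equals one and $|D-1|\le2|\zeta|/|\alpha|$. In all cases $|D-1|\le2\sqrt k|\alpha|$. By Markov's inequality,
$$\mathbb E_3|D-1|^2\le\frac{4\,\mathbb E_3|\zeta|^2+64k\,\mathbb E_3|\zeta|^4}{|\alpha|^2}\le C\Big(\frac1{k\Gamma^2}+\varrho^2+k\Gamma^2\varrho^4\Big).$$
To finish, use $\varrho^2\le C(k^{-1}+n\varepsilon_n^4)$, $k\varrho^4\le Cn\varepsilon_n^4$, $\Gamma\le C$ and $k\Gamma^2>4$. □

*On the risk.* Let $j$ be active, let $\widehat{\boldsymbol\beta}_j$ be the vector (10), and work on $\Omega_1\cap\Omega_{2,j}$.

If $\|\widehat G_j\|<4\eta_j$, then $\widehat{\boldsymbol\beta}_j=0$ and $\|\boldsymbol\beta_j\|\Gamma_j\le5\eta_j$. The squared error is at most $25\min(\|\boldsymbol\beta_j\|^2,\eta_j^2/\Gamma_j^2)$.

If $\|\widehat G_j\|\ge4\eta_j$, then $\|\boldsymbol\beta_j\|\Gamma_j\ge3\eta_j$. Write $\widehat G_jw=\alpha_j\boldsymbol\beta_j+\boldsymbol\xi$ with $\|\boldsymbol\xi\|\le\eta_j$. Then
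$$|\alpha_j|\,\|\boldsymbol\beta_j\|\ge\|\widehat G_j\|-\eta_j\ge\tfrac35(\|\widehat G_j\|+\eta_j)\ge\tfrac35\Gamma_j\|\boldsymbol\beta_j\|.$$
So Lemma 5 applies, and $\|\boldsymbol\xi/\alpha_j\|\le\min(\|\boldsymbol\beta_j\|,2\eta_j/\Gamma_j)$. Since $\widehat{\boldsymbol\beta}_j=D_j(\boldsymbol\beta_j+\boldsymbol\xi/\alpha_j)$,
$$\|\widehat{\boldsymbol\beta}_j-\boldsymbol\beta_j\|\le2|D_j-1|\,\|\boldsymbol\beta_j\|+\min(\|\boldsymbol\beta_j\|,2\eta_j/\Gamma_j).$$

The complement of $\Omega_1\cap\Omega_{2,j}$ has probability at most $2n^{-3}$. The entries of $\widehat G_j$ are bounded by one, so the squared error is always at most $CT_j^2n\le Cn^{5/3}$. Combining these bounds with (13) gives
$$\mathbb E\|\widehat{\boldsymbol\beta}_j-\boldsymbol\beta_j\|^2\le C\bigg[\min\Big(\|\boldsymbol\beta_j\|^2,\frac{T_j^{2\delta}(T_j+\ell)}n\Big)+\frac{\|\boldsymbol\beta_j\|^2}{1+T_j^{1-2\delta}k_j}+n\varepsilon_n^4\|\boldsymbol\beta_j\|^2+n^{-4/3}\bigg].\tag{15}$$
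This also holds for inactive $j\in[j_0,j_1]$, because then $\widehat{\boldsymbol\beta}_j=0$ and $T_j^{1-2\delta}k_j\le1$.

We sum (15) over $j$, using $\sum_jT_j^{2s}\|\boldsymbol\beta_j\|^2\le M^2$ from (7). Splitting at $T_j=n^{1/(2s+2\delta+1)}$ bounds the first terms by $C\rho_n$. The second terms contribute at most $C\Pi_n$, since
$$\frac{T_j^{-2s}}{1+T_j^{1-2\delta}k_n(AT_j)}\le A^{2s}\Pi_n.$$
The last two terms contribute at most $C(\ln n)^C/n\le C\rho_n$.

By Lemma 2, the boundedly many coefficients with $m<T_{j_0}$ contribute at most $C(\varepsilon_n^2+n^{-3})\le C\rho_n$. Those with $m\ge T_{j_1+1}$ contribute at most $M^2n^{-2s/3}\le M^2\rho_n$. Theorem 1 now follows from (7). □

**Proof of Theorem 2.** We use Assouad's lemma in the following form, which follows from Tsybakov (2009, Theorem 2.12). We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Theorem 4 (Assouad's lemma)** *Let $f_\omega=f_*+\sum_{l=1}^m\omega_lh_l$ for $\omega\in\{0,1\}^m$, where the $h_l$ are orthogonal in $\mathbb L^2$ and have the same norm. Let $\mathbb P_\omega$ be probability measures such that $\mathrm{KL}(\mathbb P_{\omega'},\mathbb P_\omega)\le C_0$ whenever $\omega'$ is obtained from $\omega$ by changing one 0 into 1. Then*
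$$\inf_{\widetilde f}\max_\omega\mathbb E_\omega\|\widetilde f-f_\omega\|_2^2\ge\frac{e^{-C_0}}{16}\,m\|h_1\|_2^2.$$

*On the reference error.* Let $g_0$ have characteristic function
$$\gamma_0(t)=(1-\nu)(1+t^2)^{-\delta/2}+\nu(1+|t|)e^{-|t|}.$$
It is a mixture of a symmetrized gamma density and the density $(2/\pi)(1+x^2)^{-2}$. Fix $\nu>0$ so small that $c_g\le\gamma_0(t)(1+t^2)^{\delta/2}\le\sqrt{C_g}$. The function $\gamma_0$ is twice continuously differentiable on $\mathbb R$ and smooth away from zero. Each of its derivatives is $O(|t|^{-\delta})$ at infinity.

If $Z_v$ has density $g_0$ and $|X_v|\le1$, then by (4) the density of $U_v$ is at least $c/(1+x^4)$. Consider any other density for $U_v$, and let $\Delta_v$ be the difference of the two characteristic functions. The inequality $\mathrm{KL}\le\chi^2$ and Plancherel's identity bound its divergence from the first law by
$$C\int\big(|\Delta_v|^2+|\Delta_v''|^2\big).\tag{16}$$

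*On the term $\Pi_n$.* Fix $T\ge1$ and put $k=k_n(T)$ and $F=16eT$. We first construct a density that hides the errors at frequencies above $F/4$.

For $l\ge1$, let $y_l=\min\{x\ge0:N(x)\le ke^l\}$. This sequence is nonincreasing. It has a finite number $l_*$ of nonzero terms, each at least one. Since $\sum_{l\ge1}\mathbb 1\{N(x)>ke^l\}\le\ln_+(N(x)/k)$,
$$\sum_{l\ge1}y_l\le\mathcal L(k)\le T.\tag{17}$$
Put $l(v)=\#\{l:y_l\ge\sigma_v\}\le l_*$. The number of indices with $l(v)\le l$ is $N(y_{l+1})\le ke^{l+1}$. Hence
$$\sum_{v=1}^ne^{-2l(v)}\le\sum_{l\ge0}ke^{1-l}\le5k.\tag{18}$$

Fix an even, infinitely differentiable density $p_0$ supported in $[-1/2,1/2]$. Let $p$ be its convolution with the uniform laws on $[-y_l/(2T),y_l/(2T)]$, $l\le l_*$. By (17), $p$ is supported in $[-1,1]$. Write $\psi=\mathcal F(p)$.

The function $\operatorname{sinc}x$ and its first two derivatives are bounded by $\min(1,2/|x|)$. Leibniz's rule and (17) therefore give, for $q\in\{0,1,2\}$,
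$$|\psi^{(q)}(t)|\le C(1+|t|)^{-\delta}\prod_{l\le l_*}\min\Big(1,\frac{4T}{y_l|t|}\Big).$$
In particular,
$$|\psi^{(q)}(\lambda_v\tau)|\le Ce^{-l(v)}\ \text{ if }|\tau|\ge F/4,\qquad|\psi^{(q)}(t)|\le CF^{-\delta}e^{-l_*}\ \text{ if }|t|\ge F/2.\tag{19}$$

Set $h(x)=F^{-s}p(x)\sin(Fx)$. Then $|h|\le p$, $\int h=0$, and
$$\mathcal F(h)(t)=F^{-s}\,\frac{\psi(t+F)-\psi(t-F)}{2i}.$$
We have $|\psi|\le|\mathcal F(p_0)|$ and $\sup p\le\sup p_0$. Thus $p+\vartheta h\in H^s(M)$ for all $\vartheta\in[0,1]$, provided $M$ and $C_*$ exceed a constant depending only on $s$. Moreover, by the Cauchy–Schwarz inequality and $\sup_{|t|\ge1}|\mathcal F(p_0)(t)|<1$,
$$\|h\|_2^2\ge\frac{F^{-2s}}2\Big(\int p(x)\sin^2(Fx)\,dx\Big)^2=\frac{F^{-2s}}8\big(1-\psi(2F)\big)^2\ge cT^{-2s}.$$

Next we perturb the error law. Fix an even smooth function $\phi:\mathbb R\to[0,1]$ that vanishes on $[-1/4,1/4]$ and equals one outside $[-1/2,1/2]$. Put
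$$\gamma_1(\tau)=\gamma_0(\tau)\big(1+\epsilon\,\phi(\tau/F)\big),\qquad0<\epsilon\le\epsilon_0.$$
Because $\delta>1$, the function $\gamma_0\,\phi(\cdot/F)$ and its fourth derivative are bounded in $\mathbb L^1$, uniformly in $F$. Its inverse Fourier transform is therefore bounded by $C/(1+x^4)$. That transform is also real and even, and has integral zero. For a small constant $\epsilon_0$, it follows that $\gamma_1$ is the characteristic function of a symmetric density $g_1\in\mathcal G_\delta$. Since $\gamma_1=\gamma_0$ near zero, the two variances agree.

Compare the pairs
$$(f_0,g_0)=(p+h,\ g_0),\qquad(f_1,g_1)=\Big(p+\frac h{1+\epsilon},\ g_1\Big).$$
The characteristic functions of $U_v$ differ by
$$\Delta_v(\tau)=\epsilon\gamma_0(\tau)\phi(\tau/F)\psi(\lambda_v\tau)-\frac\epsilon{1+\epsilon}\gamma_0(\tau)\big(1-\phi(\tau/F)\big)\mathcal F(h)(\lambda_v\tau).$$
The first term is supported in $|\tau|\ge F/4$. By (19), it and its first two derivatives are bounded by $C\epsilon|\tau|^{-\delta}e^{-l(v)}$. The second term is supported in $|\tau|\le F/2$, where $|\lambda_v\tau\pm F|\ge F/2$. It and its first two derivatives are bounded by $C\epsilon F^{-\delta}e^{-l(v)}$.

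By (16) and (18), the divergence between the laws of the full samples is at most
$$C\epsilon^2F^{1-2\delta}\sum_ve^{-2l(v)}\le C\epsilon^2T^{1-2\delta}k.$$
Choose $\epsilon=\epsilon_0(1+T^{1-2\delta}k)^{-1/2}$, so that the divergence is bounded. Theorem 4 with $m=1$ gives
$$\mathcal R_n\ge c\,\epsilon^2\|h\|_2^2\ge\frac{c\,T^{-2s}}{1+T^{1-2\delta}k_n(T)}.$$
Taking the supremum over $T$ yields $\mathcal R_n\ge c\Pi_n$.

*On the term $\rho_n$.* This is the classical argument, which we include to check uniformity in the scales. Keep $g=g_0$ and let $m=\lceil n^{1/(2s+2\delta+1)}\rceil$. Fix a smooth density $f_*$ supported in $[-1,1]$ and positive on $[0,1/2]$. Fix also a nonzero smooth function $h_*$, supported in $(0,1)$, whose moments of orders $0,\dots,\lceil\delta\rceil+2$ vanish. For a small constant $c_1>0$, set
$$h_l(x)=c_1m^{-s}h_*(2mx-l+1),\qquad l\in\{1,\dots,m\}.$$
These functions have disjoint supports and $\|h_l\|_2^2=cm^{-2s-1}$. For each integer $q\ge0$, the Sobolev norm of order $q$ of $\sum_l\omega_lh_l$ is $O(m^{q-s})$. By interpolation, every $f_\omega=f_*+\sum_l\omega_lh_l$ belongs to $H^s(M)$ when $M$ and $C_*$ are large enough.

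The function $\mathcal F(h_l)$ and its first two derivatives are bounded by $Cm^{-s-1}\min(1,|t/m|^\delta)$. For neighboring hypotheses, $\Delta_v(\tau)=\gamma_0(\tau)\mathcal F(h_l)(\lambda_v\tau)$. Since $\lambda_v\le1$,
$$|\Delta_v(\tau)|+|\Delta_v''(\tau)|\le Cm^{-s-1}\min(m^{-\delta},|\tau|^{-\delta}).$$
By (16), the total divergence is at most $Cnm^{-2s-2\delta-1}\le C$. Theorem 4 gives $\mathcal R_n\ge cm^{-2s}\ge c\rho_n$. Together with the bound for $\Pi_n$, this proves Theorem 2. □

**Proof of Corollary 1.** The first statement combines Theorems 1 and 2. For $l\in\{1,\dots,n\}$ and $k\ge1$, the definition of $\mathcal L$ gives
$$\sigma_{(l)}\ln_+(l/k)\le\mathcal L(k)\le\sigma_{(1)}\ln n.\tag{20}$$

*On (i).* Taking $l=\lceil n^{3/4}\rceil$ in (20) shows that $\mathcal L(1)\asymp\mathcal L(\sqrt n)\asymp(\ln n)^{1+a}$. We have $k_n(\mathcal L(1))=1$, and $k_n(T)>\sqrt n$ for $T<\mathcal L(\sqrt n)$. Hence
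$$\tfrac12\mathcal L(1)^{-2s}\le\Pi_n\le\mathcal L(\sqrt n)^{-2s}+\mathcal L(\sqrt n)^{2\delta-1}/\sqrt n,$$
which gives the claim.

*On (ii).* Here $N(x)\le Cnx^{-a}$, so $\mathcal L(k)\le C(n/k)^{1/a}$. For $k\le n/2$, (20) with $l=\lceil2k\rceil$ gives the reverse bound up to a constant. Thus $k_n(T)\asymp\max(1,nT^{-a})$ for $T\ge1$, and
$$\Pi_n\asymp\sup_{T\ge1}\frac{T^{-2s}}{1+nT^{1-2\delta-a}}\asymp n^{-\min\{1,\ 2s/(a+2\delta-1)\}}.$$
Comparing this with $\rho_n$ gives the two cases.

*On (iii).* Suppose that $\Pi_n\le n^{-c}$ for large $n$, and take $T=n^{c/(4s)}$. Then $k=k_n(T)\ge n^{c/2}-1>1$. Therefore
$$T=\mathcal L(k)\le(\ln n)\,\big|\{x\ge0:N(x)>k\}\big|.$$
So $N(x)>k$ for all $x<T/\ln n$, which gives the stated condition.

Conversely, suppose that $N(n^{c'})\ge n^{c'}$. Then $\mathcal L(n^{c'}/e)\ge n^{c'}$. Hence $k_n(T)>n^{c'}/e$ for $T\le n^{c'/(2\delta)}$, and
$$\Pi_n\le n^{-sc'/\delta}+e\,n^{-c'/(2\delta)}.\qquad\square$$

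## References

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 11, 309–340.

Capitao-Miniconi, J., Gassiat, É. and Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, 83, 1184–1186.

Chesneau, C. (preprint). Wavelet-based density estimation in a heteroscedastic convolution model.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. Ser. B*, 78, 231–252.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.*, 36, 665–685.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, 14, 562–579.

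Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19, 1257–1272.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 50, 303–323.

Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, 26, 922–942.

Ingham, A.E. (1934). A note on Fourier transforms. *J. London Math. Soc.*, 9, 29–32.

Johannes, J. (2009). Deconvolution with unknown error distribution. *Ann. Statist.*, 37, 2301–2323.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Levin, B.Ya. (1980). *Distribution of Zeros of Entire Functions*, revised edition. American Mathematical Society.

Meister, A., Stadtmüller, U. and Wagner, C. (2010). Density deconvolution in a two-level heteroscedastic model with unknown error density. *Electron. J. Statist.*, 4, 36–57.

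Neumann, M.H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Statist.*, 7, 307–330.

Nghiem, L. and Potgieter, C.J. (2017). Phase function density deconvolution with heteroscedastic measurement error of unknown type. arXiv:1705.09846.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.*, 43, 2982–2993.
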